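\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\bT{{\mathbf \Theta}}
\def\hT{{\widehat{\mathbf \Theta}}}
\def\oT{{\bar{\mathbf \Theta}}}
\def\oW{{\bar{\mathbf W}}}
\def\oZ{{\bar{\mathbf Z}}}
\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bD{{\mathbf D}}
\def\bE{{\mathbf E}}
\def\bG{{\mathbf G}}
\def\bH{{\mathbf H}}
\def\bI{{\mathbf I}}
\def\bR{{\mathbf R}}
\def\bS{{\mathbf S}}
\def\bU{{\mathbf U}}
\def\bW{{\mathbf W}}
\def\bX{{\mathbf X}}
\def\bY{{\mathbf Y}}
\def\bZ{{\mathbf Z}}
\def\cC{{\cal C}}
\def\tr{{\rm tr}}
\def\Diag{{\rm Diag}}
\def\eps{\varepsilon}

\title{Limits of Screening for the Fused Multiple Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far exact screening can be pushed for the fused multiple graphical lasso, which estimates $K$ graphs on $p$ features. Yang et al.\ showed that the blocks \emph{common} to all $K$ graphs can be read off from the data by linear inequalities. These blocks change at most $p-1$ times along the regularization path, and one pass over the data with $O(p^2)$ words of memory finds them. We prove that none of this extends to the blocks of an \emph{individual} graph. For all $K\ge2$ and $p\ge3$, they change $2^{\Theta(Kp^2)}$ times along the path in the worst case. For $K\ge3$ and $p\ge4$, finding them in one pass takes $\Theta(Kp^2)$ words, which is the size of the whole input. Every exact rule made of polynomial inequalities has total degree $2^{\Omega(Kp^2)}$. Finally, deciding whether a feature is isolated in one of two graphs is PosSLP-hard, even when the data are well conditioned and no block has more than twelve features.
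\end{abstract}

\section{Introduction}
A Gaussian graphical model encodes conditional independence by the zeros of a precision matrix, and the graphical lasso \cite{GLasso} estimates this matrix by an $\ell_1$ penalized likelihood. Observations often come in ordered groups, such as the stages of a disease or consecutive time windows. The fused multiple graphical lasso (FMGL) of Yang et al.~\cite{Yang} estimates one graph per group and penalizes the differences between neighboring graphs. The connected components, or blocks, of these graphs show which groups of features are independent at each stage. If they are known in advance, they also reduce the cost of every matrix factorization.

Many authors have studied how to find the blocks without solving the problem. Witten et al.~\cite{Witten} and Mazumder and Hastie~\cite{MH} proved that thresholding the sample covariance matrix gives exactly the blocks of the graphical lasso. Danaher et al.~\cite{Danaher} obtained an exact rule for two fused graphs, and Yang et al.~\cite{Yang} for any number of sequentially fused graphs. Zhu et al.~\cite{Zhu}, Saegusa and Shojaie~\cite{Saegusa}, and recently Wang et al.~\cite{Wang} derived exact rules for other penalties. All of these rules for multiple graphs describe the blocks \emph{common} to the $K$ graphs. They give no information as soon as the union of the graphs is connected, even if each graph has only tiny components. For this reason Tang et al.~\cite{Tang} proposed to screen each graph separately. For the group penalty they found a necessary condition, which involves the unknown solution, and a different sufficient condition, and they noted that their idea applies to the fused penalty too. To our knowledge, neither an exact rule nor a lower bound is known for the blocks of an individual graph.

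Our main contribution is to show that the theorem of \cite{Yang} has no counterpart for individual graphs, in three senses. First, the common blocks are nested along the regularization path, whereas the individual blocks pass through $2^{\Theta(Kp\log p)}$ configurations and change $2^{\Theta(Kp^2)}$ times in the worst case (Theorem~\ref{thm:path}). The growth in $K$ is exponential already for three features. Second, the common rule summarizes any number of past groups by two numbers per pair of features, whereas for the blocks of the last graph the past cannot be compressed by more than a constant factor (Theorem~\ref{thm:memory}). Third, the linear inequalities of the common rule must be replaced by inequalities of exponential degree, and the decision problem is at least as hard as finding the sign of an integer given by an arithmetic circuit (Theorems~\ref{thm:slp} and~\ref{thm:degree}).

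Exponentially long regularization paths were constructed by G\"artner et al.~\cite{GJM} for support vector machines and by Mairal and Yu~\cite{MY} for the lasso. Those results concern supports, and the design matrix can be chosen freely. Here the Hessian is dictated by the log determinant, and the object of interest is a partition, which for $K=1$ changes at most $p-1$ times. We borrow several ideas: the reduction of a perturbed problem to its critical cone \cite{BS}, the iterated tent map used for rectifier networks \cite{Telgarsky}, and the use of circuit comparison and repeated squaring in hardness proofs \cite{TV,EY}.

\subsection{Notation}
Matrices and $K$-tuples of matrices are written in bold. A tuple is identified with the block diagonal matrix that it forms. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $\circ$ the Hadamard product. We put $x_+=\max\{x,0\}$ and ${\rm sign}(0)=0$. The letter $C$ stands for an absolute constant that may change from line to line.

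Section~\ref{sec:local} recalls the FMGL and describes its solution near a prescribed point. Section~\ref{sec:path} treats the regularization path, Section~\ref{sec:memory} the memory of screening, and Section~\ref{sec:hard} its algebraic and computational complexity. Section~\ref{sec:concl} closes with open questions.

\section{Fused multiple graphical lasso near a prescribed solution}\label{sec:local}
Given sample covariance matrices $\bS=(\bS^{(1)},\dots,\bS^{(K)})$ of order $p$ and $\lambda_1,\lambda_2>0$, the FMGL is
\begin{equation}\label{eq:fmgl}
\min_{\bT\succ0}\ -\log\det\bT+\tr(\bS\bT)+\lambda_1\sum_{k=1}^K\sum_{i\ne j}|\bT^{(k)}_{ij}|+\lambda_2\sum_{k=1}^{K-1}\sum_{i\ne j}|\bT^{(k)}_{ij}-\bT^{(k+1)}_{ij}|.
\end{equation}
All our data are positive definite, so there is a unique solution $\hT$. \emph{Graph $k$} has the edges $\{i,j\}$ with $\hT^{(k)}_{ij}\neq0$, and $\Pi_k$ is its partition into connected components. Multiplying $(\bS,\lambda_1,\lambda_2)$ by a positive number does not change the graphs.

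A point $\bT\succ0$ is optimal if and only if $\bS-\bT^{-1}+\bZ=0$, where $\bZ$ has zero diagonal and
\begin{equation}\label{eq:kkt}
\bZ^{(k)}_{ij}=\lambda_1\gamma^{(k)}_{ij}+\lambda_2\big(\upsilon^{(k)}_{ij}-\upsilon^{(k-1)}_{ij}\big).
\end{equation}
Here $\gamma^{(k)}_{ij}$ and $\upsilon^{(k)}_{ij}$ are subgradients of $|\cdot|$ at $\bT^{(k)}_{ij}$ and $\bT^{(k)}_{ij}-\bT^{(k+1)}_{ij}$, and $\upsilon^{(0)}_{ij}=\upsilon^{(K)}_{ij}=0$. Yang et al.~\cite{Yang} proved that all $K$ matrices $\hT^{(k)}$ are block diagonal with respect to one given partition if and only if
\begin{equation}\label{eq:rule}
\Big|\sum_{k=r}^{s}\bS^{(k)}_{ij}\Big|\le(s-r+1)\lambda_1+\big(1_{r>1}+1_{s<K}\big)\lambda_2,\qquad 1\le r\le s\le K,
\end{equation}
for all $i,j$ in different blocks.

All our examples are built in the same way. A \emph{segment} $v$ is a pair of features together with an interval $I_v\subseteq\{1,\dots,K\}$. A \emph{layout} consists of a tuple $\oT\succ0$ and a set of segments, called \emph{gates}, on which $\oT$ vanishes. Two gates on the same pair must have disjoint and non-adjacent intervals. The maximal segments on which $\oT$ is a nonzero constant are called \emph{free}, and all remaining off-diagonal entries are called \emph{locked}. Let $\cC$ be the cone of symmetric tuples that are constant on each free segment, constant and nonnegative on each gate, and zero on the locked entries.

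Let $\oW=\oT^{-1}$, and let $\bE$ equal one on the gates and zero elsewhere. Let $\bar\gamma$ and $\bar\upsilon$ be the signs of the off-diagonal entries of $\oT+t\bE$ and of their consecutive differences, for small $t>0$. They define a tuple $\oZ$ by \eqref{eq:kkt}. For a symmetric tuple $\bG$ with zero diagonal and $\eta>0$, we take the data
\begin{equation}\label{eq:data}
\bS=\oW-\oZ-\eta\bG,
\end{equation}
which are positive definite when $\lambda_1,\lambda_2,\eta$ are small. The \emph{force} on a segment $v$ with pair $\{i,j\}$ is $b_v=\sum_{k\in I_v}\bG^{(k)}_{ij}$.

For $\bD\in\cC$, let $x$ list its values on the gates and free segments. The minimum of $\frac12\tr(\oW\bD\oW\bD)$ over the diagonal of $\bD$ is a positive definite form $x^T\bH x$. For segments $u$ and $v$ on the pairs $\{i,j\}$ and $\{i',j'\}$, expanding the trace gives
\begin{equation}\label{eq:H}
\bH_{uv}=\sum_{k\in I_u\cap I_v}\Big(\bW_{ii'}\bW_{jj'}+\bW_{ij'}\bW_{ji'}-2q_{ij}^T(\bW\circ\bW)^{-1}q_{i'j'}\Big),
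\end{equation}
where $\bW=\oW^{(k)}$ and $q_{ij}=(\bW_{im}\bW_{jm})_{m=1}^p$. We call a layout \emph{split} if every gate $u$ joins two different diagonal blocks of $\oW^{(k)}$ for each $k\in I_u$. In that case $q_{ij}=0$ for the gates, and $\bH$ does not couple gates to free segments.

The next theorem reduces the FMGL with the data \eqref{eq:data} to the quadratic program
\begin{equation}\label{eq:qp}
\min\Big\{\tfrac12x^T\bH x-b^Tx:\ x_v\ge0\text{ for every gate }v\Big\}.
\end{equation}
The error is placed in the force rather than in the solution, so exact zeros can be tracked.

\begin{theorem}\label{thm:local}
Let $M\ge2$ be an upper bound on $Kp$, $\|\oT\|_2$, $\|\oW\|_2$, $\|\bG\|$, $1/\lambda_1$, $1/\lambda_2$, and the reciprocals of all nonzero numbers $|\oT^{(k)}_{ij}|$ and $|\oT^{(k)}_{ij}-\oT^{(k+1)}_{ij}|$ with $i\ne j$. For $0<\eta\le M^{-C}$ and the data \eqref{eq:data}:
\begin{itemize}
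\item[(a)] $\hT$ minimizes $f(\bT)=-\log\det\bT+\tr((\oW-\eta\bG)\bT)$ over $\oT+\cC$, and $\|\hT-\oT\|\le8M^3\eta$;
\item[(b)] the values of $(\hT-\oT)/\eta$ on the gates and free segments solve \eqref{eq:qp} with $b$ replaced by some $b'$ such that $\|b'-b\|\le M^C\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For $\|\bD\|\le1/(2M)$ we have $0\prec\oT+\bD\preceq2M\bI$, and hence
\[
f(\oT+\bD)-f(\oT)\ge\|\bD\|^2/(8M^2)-\eta M\|\bD\|.
\]
By convexity, $f$ has a minimizer $\bT=\oT+\bD$ over $\oT+\cC$, and $\|\bD\|\le8M^3\eta$. Its gradient is
\begin{equation}\label{eq:R}
\bR=\oW-\eta\bG-\bT^{-1}=\oW\bD\oW-\eta\bG',\qquad \|\bG'-\bG\|\le2M^3\|\bD\|^2/\eta\le M^C\eta,
\end{equation}
so $\|\bR\|\le M^C\eta$. By optimality, $\bR$ has zero diagonal and sums to zero over each free segment. Its sum over a gate is nonnegative, and is zero if $\bD$ is positive there.

For small $\eta$, the nonzero entries and nonzero differences of $\oT$ keep their signs in $\bT$. Since $\bD\in\cC$, it follows that $\bar\gamma,\bar\upsilon$ are valid subgradients at $\bT$. We modify them pair by pair. At a locked entry, put $\gamma^{(k)}_{ij}=-\bR^{(k)}_{ij}/\lambda_1$. On a gate or free segment with interval $[r,s]$, put
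\[
\upsilon^{(k)}_{ij}=-\frac1{\lambda_2}\sum_{l=r}^k\bR^{(l)}_{ij}\quad(r\le k<s),\qquad
\gamma^{(s)}_{ij}=\bar\gamma^{(s)}_{ij}-\frac1{\lambda_1}\sum_{l=r}^s\bR^{(l)}_{ij}.
\]
Every number that has changed is a subgradient of $|\cdot|$ at zero, and has moved either slightly away from $0$ or slightly down from $1$. Thus all of them remain valid. Now \eqref{eq:kkt} gives $\bZ=\oZ-\bR=\bT^{-1}-\bS$, so $\bT=\hT$.

(b) By \eqref{eq:R}, the tuple $\bD/\eta$ satisfies the optimality conditions for minimizing $\frac12\tr(\oW\bX\oW\bX)-\tr(\bG'\bX)$ over $\bX\in\cC$. Minimizing over the diagonal gives \eqref{eq:qp} with a force $b'$ that is linear in $\bG'$ and equals $b$ when $\bG'=\bG$. This linear map has norm at most $M^C$, because $\oW^{(k)}\circ\oW^{(k)}\succeq M^{-2}\bI$.
\end{proof}

\section{Block structures along the regularization path}\label{sec:path}
Fix $\bS$ and $\lambda_2$, and let $\lambda_1$ run over $(0,\infty)$. The inequalities \eqref{eq:rule} become weaker as $\lambda_1$ grows, so the common blocks are nested and change at most $p-1$ times. The individual blocks behave very differently.

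\begin{theorem}\label{thm:path}
Let $K\ge2$, $p\ge3$ and $\lambda_2>0$. In the worst case over positive definite $\bS$,
\begin{itemize}
\item[(a)] the tuple $(\Pi_1,\dots,\Pi_K)$ takes $2^{\Theta(Kp\log p)}$ distinct values along the path;
\item[(b)] the number of maximal intervals of $\lambda_1$ on which $\Pi_k$ is constant, maximized over $k$, is $2^{\Theta(Kp^2)}$.
\end{itemize}
The constants in the exponents are absolute.
\end{theorem}

The proof comes after three lemmas. The first says that weak couplings turn \eqref{eq:qp} into a feed-forward computation.

\begin{lemma}\label{lem:forward}
Give each variable of \eqref{eq:qp} an integer level $\ell(v)\ge0$. Suppose that, as $\eps\downarrow0$,
\begin{equation}\label{eq:scale}
\bH_{uv}=\eps^{|\ell(u)-\ell(v)|}\big(h_{uv}+o(1)\big),
\end{equation}
where $h_{vv}>0$ and $h_{uv}=0$ for distinct $u,v$ of equal level. Suppose also that $b_v=\eps^{\ell(v)}(c_v+o(1))$. Define, in the order of the levels,
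\[
g_v=c_v-\sum_{\ell(u)<\ell(v)}h_{uv}y_u,\qquad
y_v=\begin{cases}(g_v)_+/h_{vv}&\text{if $v$ is a gate,}\\ g_v/h_{vv}&\text{otherwise.}\end{cases}
\]
Then, for small $\eps$, the solution of \eqref{eq:qp} is positive at each gate with $g_v>0$ and zero at each gate with $g_v<0$.
\end{lemma}

\begin{proof}
Write the solution as $x_v=\eps^{\ell(v)}\tilde y_v$. The optimality conditions say that $\bH_{vv}\tilde y_v$ equals $(\tilde g_v)_+$ at a gate and $\tilde g_v$ otherwise, where
\[
\tilde g_v=c_v+o(1)-\sum_{u\ne v}\eps^{\ell(u)-\ell(v)}\bH_{uv}\tilde y_u .
\]
The coefficient $\eps^{\ell(u)-\ell(v)}\bH_{uv}$ tends to $h_{uv}$ if $\ell(u)<\ell(v)$, and to zero otherwise. Induction on the level gives $\|\tilde y\|\le O(1)+o(1)\|\tilde y\|$, so $\tilde y$ is bounded. A second induction gives $\tilde g_v\to g_v$ and $\tilde y_v\to y_v$.
\end{proof}

Let $T(\tau)=|2\tau-1|$ on $[0,1]$. Consider a family of layouts indexed by $\eps$, and a set of segments that contains all gates, is not coupled by $\bH$ to the other segments, and satisfies the assumptions on $\bH$ in Lemma~\ref{lem:forward} with $h_{vv}=|I_v|$. We call it an \emph{$n$-fold chain} if it has an \emph{input} $v_0$ of level $0$, gates $r_1,\dots,r_n$ called \emph{switches}, and constants $c_v$ $(v\ne v_0)$ with the following property: when $c_{v_0}=\tau|I_{v_0}|$ with $\tau\in[0,1]$, each $g_{r_\mu}$ is a positive multiple of $T^{\mu-1}(\tau)-\frac12$.

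\begin{lemma}\label{lem:three}
For $p\ge3$ and $n=\lfloor K/3\rfloor\ge1$, there is an $n$-fold chain in which, for each $\mu$, some feature has $r_\mu$ as its only unlocked off-diagonal entry in graph $3\mu$.
\end{lemma}

\begin{proof}
Let $\oT$ have unit diagonal. We use the following segments and lock everything else.
\begin{itemize}
\item For $0\le\mu\le n$, a free segment $w_\mu$ of level $2\mu$, with value $\eps$ and interval $[3\mu-2,3\mu+2]\cap[1,3n]$. Its pair is $\{1,2\}$ for even $\mu$ and $\{2,3\}$ for odd $\mu$.
\item For $1\le\mu\le n$, two segments of level $2\mu-1$ on the pair $\{1,3\}$: a free segment $z_\mu$ with value $-\frac54\eps^2$ and interval $\{3\mu-2\}$, and a gate $r_\mu$ with interval $\{3\mu-1,3\mu\}$.
\end{itemize}
Graph $3\mu$ meets only $w_\mu$ and $r_\mu$, which gives the last assertion.

Write $\oT^{(k)}=\bI+\bY$, so that $\bW=\bI-\bY+\bY^2+O(\eps^3)$ and $q_{ij}=-\bY_{ij}(e_i+e_j)+O(\eps^2)$. The summand of \eqref{eq:H} is $1+O(\eps^2)$ for equal pairs. For distinct pairs $\{i,j\}$ and $\{j,m\}$ it is
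\[
(-\bY_{im}+\bY_{ij}\bY_{jm})+\bY_{ij}\bY_{jm}-2\bY_{ij}\bY_{jm}+O(\eps^3)=-\bY_{im}+O(\eps^3).
\]
Segments that share a graph differ in level by at most two, so \eqref{eq:scale} holds. The nonzero off-diagonal coefficients are $h_{w_{\mu-1}w_\mu}=\frac54$ and $h_{uv}=-1$ for $u\in\{w_{\mu-1},w_\mu\}$, $v\in\{r_\mu,z_\mu\}$.

Take $v_0=w_0$, so that $y_{w_0}=\tau$. Suppose that $y:=y_{w_{\mu-1}}=2\theta\,T^{\mu-1}(\tau)$ for a constant $\theta>0$. Choose $c_{r_\mu}=-\theta$, $c_{z_\mu}=0$ and $c_{w_\mu}=\theta/4$. Then $g_{r_\mu}=y-\theta$, $y_{r_\mu}=\frac12(y-\theta)_+$ and $y_{z_\mu}=y$. Hence
\begin{equation}\label{eq:fold}
g_{w_\mu}=\tfrac14\theta+\tfrac12(y-\theta)_+-\tfrac14y=\tfrac14|y-\theta|=\tfrac14\theta\,T^\mu(\tau),
\end{equation}
which completes the induction.
\end{proof}

\begin{lemma}\label{lem:snake}
Let $m$ be odd, $p\ge4m+4$ and $\sigma=\lfloor(K+1)/3\rfloor\ge1$. There is a $\sigma m^2$-fold chain with the following property. In each graph $3s+2$ with $0\le s<\sigma$, the switches $r_{sm^2+1},\dots,r_{(s+1)m^2}$ form a complete bipartite graph on $m+m$ features, and all other off-diagonal entries at these features are locked.
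\end{lemma}

\begin{proof}
Call $2m+1$ of the features rows $0,\dots,2m$, and $2m+3$ others columns $-1,\dots,2m+1$. Let $\bA$ and $\bB$ be symmetric matrices with unit diagonal, indexed by the rows and by the columns. Their only other nonzero entries, up to symmetry, are
\[
\bA_{i,i+1}=\eps,\qquad \bB_{j,j+1}=-\eps,\qquad \bB_{j,j+2}=\eps^2/4\ \ (j=0,2,\dots,2m-2).
\]
Put $\oW^{(3s+1)}=\Diag(\bA,\bB,\bI)$ for $0\le s<\sigma$, and $\oW^{(k)}=\bI$ for all other $k$. Consider the following sequence of (row, column) pairs, which winds through the odd rows:
\[
(0,-1),\ (1,0),\dots,(1,2m),\ (2,2m+1),\ (3,2m),\dots,(3,0),\ (4,-1),\ \dots,\ (2m,2m+1).
\]
The pairs in the even rows are called connectors.

Stage $s$ places a gate on each of these pairs in graph $3s+1$. It traverses them forwards if $s$ is even and backwards if $s$ is odd. The gates in the columns $1,3,\dots,2m-1$ are the switches, numbered in the order of traversal, and they have the interval $\{3s+1,3s+2\}$. The last connector of stage $s$ and the first connector of stage $s+1$ are a single gate with interval $[3s+1,3s+4]$. Every other gate has the interval $\{3s+1\}$. This is a split layout with the stated property.

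By \eqref{eq:H}, two distinct gates $(i,j)$ and $(i',j')$ of one stage are coupled by $\bA_{ii'}\bB_{jj'}$, and there are no other couplings between gates. Thus each odd row is coupled internally by $\bB$, each connector is coupled by $-\eps^2$ to its neighbors in the sequence, and all other couplings vanish. Start with level $0$ at the first connector $v_0$. Let the level grow by one at each step within a row, and by two at each step into or out of a connector. Then \eqref{eq:scale} holds.

Put $c_v=0$ at every connector other than $v_0$ and at the first gate of every odd row. Such a gate multiplies the preceding value by a positive constant. If the gate before a switch $r_\mu$ has the value $y=2\theta\,T^{\mu-1}(\tau)$, put $c_{r_\mu}=-\theta$, and put $c_v=\theta/4$ at the gate $v$ after it. Then $g_{r_\mu}=y-\theta$, and $g_v$ is given by \eqref{eq:fold}.
\end{proof}

We can now prove the theorem of this section.

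\begin{proof}[Proof of Theorem~\ref{thm:path}]
{\bf Upper bounds:} There are at most $p^{Kp}$ tuples of partitions. For (b), fix the signs of all off-diagonal entries and consecutive differences of $\hT$, in one of at most $3^{Kp^2}$ ways. The values of $\lambda_1$ with these signs form the projection of the set defined by $\bT=\bY\bY^T$, $\bT\bW=\bI$, $\bS-\bW+\bZ=0$, \eqref{eq:kkt}, and linear conditions on $\lambda_1,\bT,\gamma,\upsilon$. Replace each inequality $g>0$ by $gz^2=1$, and each $g\ge0$ by $g=z^2$, with a new variable $z$. We obtain equations of degree at most three in $N=O(Kp^2)$ variables. By Milnor's bound \cite{Milnor}, their real solution set has at most $3\cdot5^{N-1}$ connected components. Each component projects to an interval on which every $\Pi_k$ is constant.

{\bf Lower bounds:} We first make $\lambda_1$ act as the input of a chain. Replace $\oT^{(k)}$ by $\bU_k\oT^{(k)}\bU_k$, where the $\bU_k$ are diagonal and $\Lambda>1$ is a parameter. In Lemma~\ref{lem:three}, take $\bU_1=\bU_2=\Diag(\Lambda,\Lambda,1/\Lambda,1,\dots,1)$. In Lemma~\ref{lem:snake}, let $\bU_1$ equal $\Lambda$ at the two features of $v_0$ and $1$ elsewhere. All other $\bU_k$ equal $\bI$.

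The segments are unchanged, and $\omega_v=(\bU_k)_{ii}(\bU_k)_{jj}$ is constant along each of them. In Lemma~\ref{lem:snake} this uses that $(2m,2m+1)$ and the switches share no feature with $v_0$. We have $\omega_{v_0}=\Lambda^2$ and $\omega_v\le\Lambda$ otherwise. Substituting $\bU_k\bD^{(k)}\bU_k$ for $\bD^{(k)}$ shows that the new program \eqref{eq:qp} with forces $b_v$ has the same zeros as the old one with forces $\omega_vb_v$.

Choose $\bG$ with $b_{v_0}=0$ and $\omega_vb_v=\eps^{\ell(v)}c_v$ on the rest of the chain. Define $\bS$ by \eqref{eq:data} with $\lambda_1=\lambda_2=\lambda$, where $\lambda$ is so small that $\oW-\oZ\succ0$. Now keep $\bS$ and $\lambda_2$ fixed, and take
\[
\lambda_1=\lambda-\eta\tau/\Lambda^2,\qquad\tau\in[0,1].
\]
For this $\lambda_1$, the same $\bS$ has the form \eqref{eq:data} with $\bG+\tau\bar\gamma/\Lambda^2$ in place of $\bG$. Thus $\omega_{v_0}b_{v_0}$ becomes $\tau|I_{v_0}|$, and every other $\omega_vb_v$ changes by at most $K/\Lambda$. Take $\Lambda=\eps^{-1-\max_v\ell(v)}$, and then take $\eta$ so small that the error in Theorem~\ref{thm:local}(b) changes each $\omega_vb_v$ by at most $1/\Lambda$. Lemma~\ref{lem:forward} now applies to each fixed $\tau$.

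Let $\tau$ run over the midpoints of the $2^n$ dyadic intervals of length $2^{-n}$. The numbers $T^{\mu-1}(\tau)-\frac12$, $1\le\mu\le n$, are nonzero and take all $2^n$ sign patterns. The two midpoints within a dyadic interval of length $2^{1-n}$ differ only in the last sign. Hence, for small $\eps$, every subset of the switches is the set of nonzero switches at some point of the path. Rescaling $(\bS,\lambda_1,\lambda_2)$ gives the prescribed value of $\lambda_2$.

For $p\ge16$, use Lemma~\ref{lem:snake} with the largest admissible $m$, so that $m\ge\max\{3,p/8\}$. Choosing a perfect matching in each stage gives $(m!)^\sigma$ different tuples of partitions. Consider next the row that contains $r_n$. When its other $m-1$ switches are zero, this feature is isolated in graph $3\sigma-1$ exactly when $r_n$ is zero. Its isolation therefore changes within each of $2^{\sigma m^2-m}$ disjoint closed intervals of $\lambda_1$.

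For $3\le p<16$ and $K\ge3$, Lemma~\ref{lem:three} gives $2^n$ tuples, and a feature whose isolation in graph $3n$ changes within each of $2^{n-1}$ disjoint closed intervals. In the finitely many remaining cases, any $\bS$ for which some edge appears gives two values, which suffices.
\end{proof}

\section{The memory needed for screening}\label{sec:memory}
When the groups are time windows, it is natural to read $\bS^{(1)},\dots,\bS^{(K)}$ once and in order. The \emph{memory} of such an algorithm is the number of bits that it carries from one matrix to the next. In this section the parameters $\lambda_1,\lambda_2$ and the entries of $\bS$ are integers of absolute value at most $(Kp)^{C_0}$, where $C_0$ is a sufficiently large constant.

\begin{theorem}\label{thm:memory}
Let $K\ge3$ and $p\ge4$. The common blocks can be found with $O(p^2\log(Kp))$ bits of memory. Finding $\Pi_K$ takes $\Theta(Kp^2\log(Kp))$ bits. The lower bound holds for randomized algorithms with error probability $1/3$, even if graph $K$ is promised to be either empty or a single edge of magnitude at least $(Kp)^{-C}$.
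\end{theorem}

\begin{proof}
{\bf Upper bounds:} For each pair and each sign, run Page's cumulative sum recursion \cite{Page}: $a_0=0$ and $a_k=\max\{a_{k-1},-\lambda_2\}\pm\bS^{(k)}_{ij}-\lambda_1$. Then \eqref{eq:rule} holds if and only if, for both signs, $a_k\le\lambda_2$ for $k<K$ and $a_K\le0$. To find $\Pi_K$, store the input.

{\bf Lower bound:} We use augmented indexing. Alice holds $n$ bits, and Bob holds an index and all the bits before it. If Bob is to output the indexed bit with error probability at most $1/3$ after one message from Alice, then the message must have $\Omega(n)$ bits \cite{MNSW,BJKK}.

Let $m=\lfloor p/2\rfloor-1$, and take the features $0,\dots,m$ and $0',\dots,m'$. Let $\bA$ and $\bB$ be symmetric with unit diagonal, with $\bA_{0i}=1/p$ and $\bB_{0'i'}=-1/p$ for $1\le i\le m$, and with zeros elsewhere. Put $\oW^{(k)}=\Diag(\bA,\bB,\bI)$ for odd $k\le K-2$. Let $\oW^{(K-1)}$ differ from $\bI$ only by the value $-\frac12$ at the pair $\{0',1'\}$, and let all other $\oW^{(k)}$ equal $\bI$. The gates are:
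\begin{itemize}
\item a gate $u$ on $\{0,0'\}$ with interval $[1,K-1]$;
\item a gate $o$ on $\{0,1'\}$ with interval $\{K-1,K\}$;
\item a \emph{cell} on $\{i,j'\}$ with interval $\{k\}$, for all $1\le i,j\le m$ and all odd $k\le K-2$.
\end{itemize}
Number the cells $\nu=1,\dots,N$, where $N=\lfloor(K-1)/2\rfloor m^2=\Theta(Kp^2)$. The layout is split. With $a=p^{-2}$, the nonzero entries of $\bH$ on the gates are
\[
\bH_{uu}=K-1,\quad\bH_{\nu\nu}=1,\quad\bH_{oo}=2,\quad\bH_{u\nu}=-a,\quad\bH_{uo}=-\tfrac12 .
\]

Let $L=\lceil\log_2(Kp)\rceil$. Alice cuts $NL$ bits into $N$ words, and uses word $\nu$ as the binary fractional part of a number $\theta_\nu\in[\nu,\nu+1)$. She puts the force $b_\nu=-a\theta_\nu$ on cell $\nu$. If $x_o$ is held at zero and $b_u>0$, the solution of \eqref{eq:qp} has $x_\nu=a(x_u-\theta_\nu)_+$ and $\phi(x_u)=b_u$, where
\[
\phi(x)=(K-1)x-a^2\sum_\nu(x-\theta_\nu)_+ .
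\]
Since $a^2N<K-1$, the slopes of $\phi$ lie in $(0,K)$.

Suppose that Bob wants bit $l$ of word $\nu$. He knows $\theta_1,\dots,\theta_{\nu-1}$ and the truncation of $\theta_\nu$ after $l-1$ binary places. Let $\theta'$ be this truncation plus $2^{-l}-2^{-L-1}$. Then $|\theta_\nu-\theta'|\ge2^{-L-1}$, and the bit is one exactly when $\theta_\nu>\theta'$. Let $\xi=\nu+1$. Bob takes for $b_u$ the value of $\phi(\xi)$ computed with $\theta'$ in place of $\theta_\nu$; the later cells do not contribute to it. He takes $b_o=-\xi/2$, and places both forces in $\bG^{(K-1)}$.

Now $\phi(\xi)-b_u=a^2(\theta_\nu-\theta')$. At the solution with $x_o=0$, the derivative of the objective in $x_o$ equals $(\xi-x_u)/2$. It has the sign of $\theta_\nu-\theta'$ and magnitude at least $\delta=a^22^{-L-2}/K$. Since $\oW\succeq\frac12\bI$, we have $\bH\succeq\frac14\bI$ on the gates. So replacing $b$ by $b'$ changes this derivative by at most $3\|b'-b\|$.

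Take $\lambda_1=\lambda_2=1/(20p)$, which gives $\oW-\oZ\succeq\frac14\bI$. The nonzero off-diagonal entries of $\oT$ and their nonzero differences have magnitude at least $p^{-2}$, so Theorem~\ref{thm:local} applies with $M\le(Kp)^C$. For a suitable $\eta=(Kp)^{-C}$, we have $\bS\succ0$ and the derivative changes by at most $\delta/2$. If the bit is one, it follows that $x_o=0$ and graph $K$ is empty. If the bit is zero, then $x_o\ge\delta/(2\bH_{oo})$ and graph $K$ has exactly one edge.

All the numbers involved have a common denominator of size $(Kp)^C$, so we can rescale them to integers. Alice knows $\bS^{(1)},\dots,\bS^{(K-2)}$ and Bob knows the last two matrices. The memory after matrix $K-2$ is therefore a valid message, and it has $\Omega(NL)$ bits.
\end{proof}

\section{The complexity of exact screening}\label{sec:hard}
We now allow unrestricted access to the data, and ask only whether one feature is isolated in one graph. PosSLP is the problem of deciding whether a program that starts from $1$ and uses the operations $+,-,\times$ outputs a positive integer. Allender et al.~\cite{ABKM} showed that it captures polynomial time computation with exact unit-cost arithmetic, and that the sum of square roots problem reduces to it. To our knowledge, it is not known to be in NP.

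\begin{theorem}\label{thm:slp}
Fix $K\ge2$ and $\lambda_1=\lambda_2=10^{-3}$. For rational $\bS$, deciding whether a given feature has a neighbor in graph $2$ is PosSLP-hard under polynomial time many-one reductions. This holds even if each $\bS^{(k)}$ is a correlation matrix with eigenvalues in $[\frac14,2]$ and every block of every $\Pi_k$ has at most twelve features.
\end{theorem}

There is also an unconditional obstruction. An \emph{algebraic rule} for $(i,k)$ is a finite Boolean combination of sign conditions on polynomials in $(\bS,\lambda_1,\lambda_2)$ which, for positive definite $\bS$, holds exactly when feature $i$ is isolated in graph $k$. Such rules exist by quantifier elimination. For isolation in all $K$ graphs at once, \eqref{eq:rule} consists of $(p-1)K(K+1)$ linear inequalities.

\begin{theorem}\label{thm:degree}
Let $K\ge2$ and $p\ge3$.
\begin{itemize}
\item[(a)] For some $(i,k)$, the degrees of the polynomials in any algebraic rule sum to $2^{\Omega(Kp^2)}$.
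\item[(b)] If $p\ge30$, any algebraic rule for $(i,2)$, however long, contains a polynomial of degree at least $2^{\lfloor(p-6)/12\rfloor}$.
\end{itemize}
\end{theorem}

The proofs use the cubic term of the log determinant as a multiplier. A \emph{layered circuit} has a single node of value $1$ in layer $0$. Every later node is a product of two nodes of the preceding layer, or a sum of two such products, and every node is used as a factor at most four times. The circuit ends with a layer consisting of a \emph{comparator}, which receives two products.

We associate a layout with such a circuit. Its gates $v$, called \emph{ports}, lie on disjoint pairs $\{i_v,j_v\}$ and have the interval $\{1,2\}$. Each node has two input ports and four output ports. The comparator has two input ports $P,Q$ and one more port $o$.
\begin{itemize}
\item In $\oW^{(1)}$, the features $i_v$ of each node form a block $\bA$, and its features $j_v$ form a block $\bB$. Both have unit diagonal. The off-diagonal entries are $\frac1{10}$ in $\bA$ and $-\frac1{10}$ in $\bB$. For the comparator we take instead $\bA_{Po}=\bA_{Qo}=\bB_{Qo}=\frac1{10}$, $\bB_{Po}=-\frac1{10}$ and $\bA_{PQ}=\bB_{PQ}=0$.
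\item Each product has its own three ports: output ports $u,w$ of its factors and an input port $v$ of its receiver. In $\oW^{(2)}$, the pairs $\{j_u,i_v\}$, $\{j_v,i_w\}$ and $\{j_w,i_u\}$ are blocks with unit diagonal and off-diagonal entry $\frac12$. With the three ports they form a \emph{hexagon}.
\end{itemize}
Elsewhere $\oW$ agrees with the identity. We put a unit force on one input port of layer $0$, and take $\lambda_1=\lambda_2=10^{-3}$ and $\eta\le(Kp)^{-C}$. Each row of $\oZ$ has at most seven nonzero entries, so the data \eqref{eq:data} have unit diagonal and eigenvalues in $[\frac14,2]$.

Let $x_v\ge0$ be the value of $\hT$ at the port $v$. By Theorem~\ref{thm:local}(a), every block has at most twelve features, and $i_o$ has a neighbor in graph $2$ exactly when $x_o>0$.

\begin{lemma}\label{lem:circuit}
There are absolute constants $\alpha,\beta>0$ with the following property. Put $y=\alpha x$, and let $Y_\ell$ be the largest value of $y$ at an output port of layer $\ell$.
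\begin{itemize}
\item[(i)] The output ports of layer $0$ satisfy $y_v=\beta\eta+O(\eta^2)$.
\item[(ii)] The output ports of a node in layer $\ell\ge1$ satisfy $y_v=\sum y_uy_w+O(Y_{\ell-1}^4)$, where the sum is over the products that it receives.
\item[(iii)] Let the comparator lie in layer $\ell$ and receive $y_uy_w$ at $P$ and $y_{u'}y_{w'}$ at $Q$. Then $x_o>0$ if and only if $y_uy_w-y_{u'}y_{w'}+e>0$, for a certain $e=O(Y_{\ell-1}^4)$.
\end{itemize}
The implied constants are absolute.
\end{lemma}

\begin{proof}
In Theorem~\ref{thm:local}(a), fix $x$ and minimize $f/2$ over the entries within the blocks of $\oW$. The problem separates into the nodes and the comparator in graph $1$, and the hexagons and the remaining ports in graph $2$. There are only four kinds of pieces. By the implicit function theorem, the minimum for each kind is a fixed analytic function of its ports near zero.

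Let $\bX$ be the matrix of the port values of a piece. It vanishes within the blocks, so the terms linear in $\bX$ vanish, and the optimal blocks differ from those of $\oT$ by $O(\|\bX\|^2)$. Apart from a constant and the force term, the minimum is therefore
\[
\tfrac14\tr\big((\oW\bX)^2\big)-\tfrac16\tr\big((\oW\bX)^3\big)+O(\|\bX\|^4).
\]
For a node or the comparator this is $\frac12x^T(\bA\circ\bB)x+O(\|x\|^4)$. For a single port it is $\frac12x_v^2+O(x_v^4)$. For a hexagon it is
\[
\psi=\tfrac12(x_u^2+x_v^2+x_w^2)-\tfrac18x_ux_vx_w+\text{terms of degree at least four}.
\]
Changing the signs of both features of one block changes the signs of two ports and preserves $\psi$. So in each monomial of $\psi$, the three exponents are all even or all odd. With $r=\max\{x_u,x_v,x_w\}$, this gives
\begin{equation}\label{eq:hex}
\partial\psi/\partial x_v=x_v-\tfrac18x_ux_w+O\big((x_v+x_ux_w)r^2\big),
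\end{equation}
and likewise for $u$ and $w$.

Consequently, the ports of a node or comparator in layer $\ell$ solve \eqref{eq:qp} with the matrix $\bH=\bI+\bA\circ\bB\succeq\bI$ and a force $F+e$. Here $F_v=\frac18x_ux_w$ at an input port that receives a product, $F_v=\eta$ at the forced port, and $F_v=0$ otherwise. Let $X_\ell$ be the largest value of $x$ at any port of layer $\ell$, with $X_\ell=0$ beyond the last layer, and put $Y_{-1}=\sqrt\eta$. By \eqref{eq:hex},
\begin{equation}\label{eq:err}
\|e\|\le C\big[(X_\ell+Y_{\ell-1}^2)(X_\ell+Y_{\ell-1})^2+X_\ell X_{\ell+1}\big].
\end{equation}
The solution of \eqref{eq:qp} is $1$-Lipschitz in the force, so its norm is at most $\|F\|+\|e\|$. By Theorem~\ref{thm:local}(a) and the choice of $\eta$, all $X_\ell$ and $Y_\ell$ are below a small absolute constant. Hence $X_\ell\le CY_{\ell-1}^2+\frac12X_\ell$, that is, $X_\ell=O(Y_{\ell-1}^2)$ for every $\ell$. Now \eqref{eq:err} gives $e=O(Y_{\ell-1}^4)$.

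For a node, $\bH$ has diagonal entries $2$ and off-diagonal entries $-\frac1{100}$. So $\bH^{-1}$ is entrywise positive, and its off-diagonal entries have a common value $\kappa$. The solution for the force $F\ge0$ is $\bH^{-1}F$, and thus each output port equals $\kappa\sum_vF_v+O(Y_{\ell-1}^4)$. This proves (i) and (ii) with $\alpha=\kappa/8$ and $\beta=\alpha\kappa$.

For the comparator with force $b=F+e$, holding $x_o$ at zero gives $x_P=\frac12(b_P)_+$ and $x_Q=\frac12(b_Q)_+$. So $x_o>0$ if and only if $(b_P)_+-(b_Q)_++200b_o>0$, which is (iii).
\end{proof}

Both theorems follow from this lemma.

\begin{proof}[Proof of Theorem~\ref{thm:slp}]
Replace the output $z$ of the given program by $2z-1$, and write every intermediate value as a difference of two positive integers. We obtain a program with $+$ and $\times$ only, and two outputs $a\ne a'$. The question is whether $a>a'$.

We build a layered circuit. Each of the layers $1,\dots,L$ has one node, the square of the preceding one. Further layers of squares double the number of nodes, until each register $z_j$ of the program has a node and a private node $u_j$, all of value $1$. After that, each layer executes one instruction, in the form $z_j\leftarrow z_rz_s$ or $z_j\leftarrow z_ru_j+z_su_j$. It also sets $z_i\leftarrow z_iu_i$ for $i\ne j$, and $u_i\leftarrow u_iu_i$ for all $i$. No node is used more than four times. The comparator receives $a\cdot1$ and $a'\cdot1$. It lies in layer $L+n$, where $n$ does not depend on $L$.

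Let $t_0=\beta\eta$, and for $1\le\ell\le L$ let $t_\ell$ be the product $y_uy_w$ received in layer $\ell$. By Lemma~\ref{lem:circuit} and induction, the output ports of layer $\ell\le L$ satisfy
\begin{equation}\label{eq:square}
y_v=t_\ell+O(t_\ell^2)\in[\tfrac12t_\ell,2t_\ell],\qquad\text{and}\qquad\tfrac14t_{\ell-1}^2\le t_\ell\le4t_{\ell-1}^2\quad(\ell\ge1),
\end{equation}
with an absolute implied constant. Hence $t:=t_L$ lies in $(0,2^{-2^L}]$.

The values of the nodes in layer $L+j$ are at most $A_j/2$, where $A_j=2^{2^j}$. Let $E_j$ be the largest distance between $y_v/t^{2^j}$ and the value of its node, over the output ports $v$ of that layer. Then $E_0\le Ct$. As long as $E_j\le1$, Lemma~\ref{lem:circuit}(ii) gives
\[
E_{j+1}\le4A_jE_j+CA_j^4t .
\]
Since $A_0\cdots A_{j-1}\le A_j$, it follows that $E_j\le C^{j+1}A_j^4t$. In the same way, the quantity in Lemma~\ref{lem:circuit}(iii), divided by $t^{2^n}$, is within $C^{n+1}A_n^4t$ of $a-a'$. If $L-n$ is a large enough absolute constant, all these bounds are below $1$. Then $x_o>0$ if and only if $a>a'$. The circuit has polynomial size, and with $\eta=(Kp)^{-C}$ the data are rational and computable in polynomial time.
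\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
(a) The proof of Theorem~\ref{thm:path} gives $\bS$, $\lambda_2$ and $2^{\Omega(Kp^2)}$ disjoint closed intervals of $\lambda_1$, within each of which the isolation of one fixed feature in one fixed graph changes. Restrict the polynomials of the rule to this line. Each interval contains a root of a restriction that is not identically zero.

(b) Let $L+1=\lfloor(p-6)/12\rfloor\ge2$ and $d=2^{L+1}$. Take only the layers $0,\dots,L$ above, and let the comparator receive the square of the last node at $P$. Let $Q$ lie in no hexagon, and add a force to it so that $F_Q=s$, where $0\le s\le\eta^{d-1}$. This uses $12(L+1)+6\le p$ features, and $\bS$ is an affine function of $(\eta,s)$. By symmetry we may take $i=i_o$. Let $\eta\downarrow0$ with $L$ fixed.

In the proof of Lemma~\ref{lem:circuit}, the only bound on an $X_\ell$ that changes is $X_{L+1}\le C(Y_L^2+s)$. So \eqref{eq:square} still holds for $\ell<L$, and $Y_{L-1}$ has the exact order $\eta^{d/4}$. Since $s=o(Y_{L-1}^2)$, the bound \eqref{eq:err} shows that \eqref{eq:square} holds for $\ell=L$ as well. At the comparator, $F_P$ then has the exact order $\eta^d$ and $e=o(\eta^d)$, uniformly in $s$. Hence there are constants $0<c_1<c_2$ such that, for all small $\eta$, we have $x_o>0$ at $s=c_1\eta^d$ and $x_o=0$ at $s=c_2\eta^d$.

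Suppose that all polynomials of the rule have degree less than $d$, and restrict them to the $(\eta,s)$ plane. The monomials $\eta^as^b$ of a nonzero restriction have distinct weights $a+db$. For small $\eta$, the monomial of least weight dominates on the whole range $c_1\eta^d\le s\le c_2\eta^d$. So every polynomial of the rule has constant sign on this range, and the rule gives the same answer at both ends. This is a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have shown that the simplicity of the FMGL screening rule depends on asking for the same blocks in all graphs. For the blocks of one graph, the number of changes along the path and the one-pass memory reach their general upper bounds, up to a constant in the exponent and a constant factor, respectively. Exact rules for these blocks have exponential degree, and the decision problem is PosSLP-hard.

These are worst-case results. In particular, the examples of Section~\ref{sec:path} use very unequal variances and a narrow range of $\lambda_1$, and sufficient rules such as that of \cite{Tang} may well be nearly exact on typical data. It would be interesting to bound the number of block changes for randomly perturbed data. We also leave open whether the decision problem reduces back to PosSLP, and whether the degree in Theorem~\ref{thm:degree}(b) can be raised to $2^{\Omega(Kp^2)}$.

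\end{document}
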